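# Which Noise Assumptions Can Be Tested?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goel, Klivans, Stavropoulos and Vasilyan showed that origin-centered halfspaces can be learned from Gaussian data with Massart noise in polynomial time, with a certificate of optimality that remains valid when these assumptions fail. We determine how far this result extends to other noise models.

We assign to each distribution a *sharpness* $\kappa$, which measures how fast the error grows when a near-optimal halfspace is rotated in a random direction. A single tester-learner handles all distributions of sharpness $\kappa$ in time $d^{O(1/\kappa^2)}\mathrm{poly}(1/\epsilon)$. Conversely, for *every* noise function with flip probabilities at most $1/2$, every statistical query tester-learner has complexity $d^{\Omega(1/\kappa^2)}$, provided $d^{-0.49}\le\kappa\le c$. This holds even if it is designed for that one distribution and is promised a Gaussian marginal.

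Consequently, the complexity is $d^{\Theta(1/\epsilon)}$ for the logistic model and $d^{\Theta(\epsilon^{-2(1-\alpha)})}$ for Tsybakov noise with exponent $\alpha$, although both are learnable in polynomial time. Superpolynomial hardness also follows from worst-case lattice assumptions. Among all tail conditions on the noise rate, only Massart's admits a polynomial statistical query tester-learner.

## 1 Introduction

A learner that relies on a noise model guarantees nothing when the model is wrong. Goel, Klivans, Stavropoulos and Vasilyan [GKSV25] addressed this by extending testable learning [RV23] to assumptions on the labels. For Gaussian halfspaces, they gave a polynomial-time tester-learner when the noise rate is bounded away from $1/2$, and proved hardness when it equals $1/2$ everywhere. Diakonikolas, Iakovidis, Kane and Liu [DIKL26] then showed that the dependence on the dimension at noise rate $(1-\beta_0)/2$ is $d^{\tilde\Theta(1/\beta_0^2)}$.

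These results describe the noise by its largest rate. In many standard models, starting with logistic regression, the rate approaches $1/2$, but only on a small part of the space. The polynomial-time tester does not cover such models, and neither do the lower bounds. We settle the complexity of all of them, one distribution at a time.

### 1.1 Our Results

**Noise Model.** For a unit vector $v$, let $f_v(x)=\mathrm{sign}(v\cdot x)$. For a distribution $D$ on $\mathbb R^d\times\{\pm1\}$, write $\mathrm{err}(h)=\Pr_D[y\ne h(x)]$, $\mathrm{err}(v)=\mathrm{err}(f_v)$ and $\mathsf{opt}=\inf_{v\in\mathbb S^{d-1}}\mathrm{err}(v)$.

**Definition 1.1 (Noisy Halfspace).** $D$ is a *noisy halfspace* if $x$ is standard Gaussian and $\mathbb E[y\mid x]=\beta(x)f_{v^*}(x)$ for a unit vector $v^*$ and a measurable $\beta:\mathbb R^d\to[0,1]$. A *noise assumption* is any family of noisy halfspaces.

The flip probability at $x$ is $(1-\beta(x))/2$, and every classifier $h$ satisfies
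$$\mathrm{err}(h)-\mathsf{opt}=\mathbb E\big[\beta\,\mathbf 1\{h\neq f_{v^*}\}\big]\ge0.\tag{1.1}$$

**Learning Setting.**

**Definition 1.2 (Testable Learning [RV23, GKSV25]).** A *tester-learner* for a family $\mathcal O$ receives examples from an arbitrary $D$. It either rejects, or accepts and outputs a classifier $h$.

1. (Soundness) For every $D$, the probability that it accepts with $\mathrm{err}(h)>\mathsf{opt}+\epsilon$ is at most $\delta$.
2. (Completeness) For every $D\in\mathcal O$, it accepts with probability at least $1-\delta$.

We take $\epsilon\le1/2$, and $\delta=1/3$ by default. A *statistical query* (SQ) algorithm sees no examples. It asks for expectations of $[-1,1]$-valued functions and receives them up to an adversarial error $\tau$, the tolerance.

**Definition 1.3 (Sharpness).** Given a unit vector $u$ and $\sigma\in(0,1]$, let $w$ be a uniform unit vector orthogonal to $u$, and set
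$$v_w=\sqrt{1-\sigma^2}\,u+\sigma w,\qquad \mathrm{err}^\sigma(u)=\mathbb E_w\,\mathrm{err}(v_w).$$
The *sharpness* of $D$ at accuracy $\epsilon$ is
$$\kappa_\epsilon(D)=\inf_{u,\sigma}\frac{\mathrm{err}^\sigma(u)-\mathsf{opt}+\epsilon}{\sigma}.$$

Note that $\kappa_\epsilon\ge\epsilon$, and that $\kappa_{t\epsilon}\ge t\kappa_\epsilon$ for $0<t\le1$.

**Upper Bound.** For $\kappa\ge C/\sqrt d$, Theorem 2.1 gives an SQ tester-learner that runs in time $d^{O(1/\kappa^2)}\mathrm{poly}(1/\epsilon)$ and accepts every distribution with Gaussian marginal and sharpness at least $\kappa$. It needs no other information about the noise.

**Lower Bounds.** Let $D$ be any noisy halfspace whose sharpness $\kappa$ lies between $d^{-0.49}$ and a small absolute constant. By Theorem 3.4, every SQ tester-learner that accepts $D$ needs $d^{\Omega(1/\kappa^2)}$ queries or tolerance $d^{-\Omega(1/\kappa^2)}$. The hard alternatives have exactly Gaussian marginals, so the whole cost comes from testing the labels. Theorem 3.3 gives a counterpart for general algorithms under lattice assumptions.

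In this range, the SQ complexity of any noise assumption is therefore $d^{\Theta(1/\kappa^2)}$ up to a factor $\mathrm{poly}(1/\epsilon)$, where $\kappa$ is the least sharpness the assumption allows. Table 1 lists examples.

| Noise assumption | Least sharpness | Classical setting | Testable setting |
|---|---|---|---|
| Massart: $\beta\ge\beta_0$ | $\Theta(\beta_0+\epsilon)$ | polynomial [DKTZ20] | $d^{\Theta((\beta_0+\epsilon)^{-2})}$ |
| $\beta$ a function of the part of $x$ orthogonal to $v^*$, with $\mathbb E\beta\ge\Omega(1)$ | $\Theta(1)$ | polynomial | polynomial |
| Tsybakov: $\Pr[\beta\le t]\le At^{\alpha/(1-\alpha)}$ | $\Theta(\epsilon^{1-\alpha})$ | polynomial [DKK+20] | $d^{\Theta(\epsilon^{-2(1-\alpha)})}$ |
| Logistic: $\mathbb E[y\mid x]=\tanh(v^*\cdot x/2)$ | $\Theta(\sqrt\epsilon)$ | polynomial | $d^{\Theta(1/\epsilon)}$ |

*Table 1. Here $A\ge1$ and $\alpha\in(0,1)$ are constants. The first row was known up to logarithmic factors in the exponent [GKSV25, DIKL26]. The sharpness values are proved in Appendix C.*

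The second row allows the labels to be fair coins on 99% of the space, so testability extends well beyond Massart noise. That row constrains *where* the noise lies. Corollary 3.5 shows that if an assumption only bounds *how often* the noise is high, then Massart's condition cannot be weakened at all.

### 1.2 Our Techniques

**A flat minimum can hide a better halfspace.** Suppose a random rotation of $u$ by $\sigma$ costs only $O(\kappa\sigma)$. We perturb the labels in the band $|u\cdot x|\le\sigma$ by a wave of frequency $\omega$ in a hidden direction $w$. This lowers the error of $v_w$ by $\Omega(\sigma/\omega)$, which outweighs the cost of the rotation when $\omega\ll1/\kappa$. After a tiny correction, the wave is orthogonal to all polynomials of degree below $\Theta(\omega^2)$.

**There is no other obstruction.** The tester of [GKSV25] certifies a candidate supplied by a Massart learner. No such learner is available here, and there may be many near-optimal halfspaces, so we use branch and bound.

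In a ball of radius $r$, moments of degree $k$ identify a subspace $V$ of dimension $O(k)$. They certify that every halfspace far from $V$ performs like a random rotation, up to error $O(r/\sqrt k)$. For $k\gg1/\kappa^2$, sharpness disposes of these halfspaces, and we recurse near $V$. This recursion alone would take time $\epsilon^{-O(k)}$. To obtain $\mathrm{poly}(1/\epsilon)$, we prove that a sharp distribution has only polynomially many separated near-minimizers.

### 1.3 Related Work

**Testable learning.** With arbitrary labels, Gaussian halfspaces are testably learnable in time $d^{\tilde O(1/\epsilon^2)}$ [RV23, GKK23], and $d^{\Omega(1/\epsilon^2)}$ is necessary for SQ algorithms [DKPZ21]. The closest works are [GKSV25] and [DIKL26]. The latter also treats halfspaces with nonzero thresholds, which we do not. Their lower bounds for testing concern noise of constant rate. Matching moments strip by strip, and approximating by piecewise polynomials, are ideas we take from [GKSV25]. Dughmi and Pour [DP26] use certification as a per-distribution benchmark in a statistical setting.

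**Algorithmic tools.** Finding a subspace from low-degree moments and averaging over its complement is due to [DKK+21]; see [TV26] for a recent improvement. Localization to a band follows [ABL17, Dan15]. Band-limited smoothing followed by Taylor expansion follows [DKN10]. The language of flat and sharp minima comes from the study of neural networks [HS97].

**Lower bound tools.** We use the hidden-direction method of [DKS17, DKPZ21]. A hard instance is placed inside a thin band in [DKK+22]. Hardness of agnostic halfspace learning was derived from continuous LWE [BRST21] in [Tie23, DKR23].

## 2 A Tester-Learner for All Sharp Distributions

**Notation.** $C,C_1,C_2$ denote large absolute constants and $c$ a small one. We write $\mathcal N$ for the standard Gaussian, $\varphi$ and $\Phi$ for its one-dimensional density and distribution function, and $\|\cdot\|_p$ for norms of functions under $\mathcal N$. Real arithmetic has unit cost.

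For the analysis, we append to every example an independent Gaussian coordinate $x_0$, with basis vector $\mathbf e_0$. This defines $\mathrm{err}(v)$ for unit vectors $v\in\mathbb R^{d+1}$. The benchmark $\mathsf{opt}$ still refers to $\mathbb R^d$.

**Theorem 2.1 (Upper Bound).** Let $C/\sqrt d\le\kappa\le1$. The family of all $D$ with Gaussian marginal and $\kappa_\epsilon(D)\ge\kappa$ has an SQ tester-learner that outputs a halfspace and whose running time and inverse tolerance are $d^{O(1/\kappa^2)}\mathrm{poly}(1/\epsilon)$. Run on examples, it takes time $d^{O(1/\kappa^2)}\mathrm{poly}(1/\epsilon)\log(1/\delta)$.

We prove soundness with excess error $9\epsilon$. Running the algorithm with $\epsilon/9$ and $\kappa/9$ then gives the theorem.

Call $D$ *sharp* if it belongs to this family. Let $k$ be the least even integer above $C_2/\kappa^2$, where $C_2$ is large relative to the constants in the estimates below. We may assume $k+2\le d$.

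### 2.1 Random Rotations

**Lemma 2.2.** If $D$ has Gaussian marginal, then for all $u$ and $\sigma$,
$$\big|\mathrm{err}^\sigma(u)-\mathrm{err}\big(\sqrt{1-\sigma^2}\,u+\sigma\mathbf e_0\big)\big|=O(\sigma/\sqrt d).$$

*Proof.* Let $R=\|x-(u\cdot x)u\|$. Let $R'$ be an independent copy of $R$, and let $W$ be one coordinate of an independent uniform point of $\mathbb S^{d-2}$. Given $(x,y)$, the variable $w\cdot x$ is distributed as $RW$, and $x_0$ as $R'W$.

Under this coupling the two predictions agree if $\sigma=1$. Otherwise, since $u\cdot x$ is independent of $(R,R',W)$, they differ with probability $\mathbb E|\Phi(\gamma R)-\Phi(\gamma R')|$, where $\gamma=|W|\sigma/\sqrt{1-\sigma^2}$.

For $\sigma\le1/2$, this is at most $\mathbb E\gamma\cdot\mathbb E|R-R'|=O(\sigma/\sqrt d)$. For $\sigma>1/2$, we use $t\varphi(t)\le1$ to bound it by $\mathbb E|\ln R-\ln R'|=O(1/\sqrt d)$. ∎

Hence, if $D$ is sharp, every unit vector $b+\sigma\mathbf e_0$ with $b\in\mathbb R^d$ and $\sigma>0$ satisfies
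$$\mathrm{err}(b+\sigma\mathbf e_0)\ge\mathsf{opt}-\epsilon+\kappa\sigma/2.\tag{2.1}$$

### 2.2 The Local Tester

To keep the queries bounded, set $L=C(d+\ln(1/\epsilon))$ and work with
$$\mathcal E(v)=\Pr[y\ne f_v(x),\ \|x\|\le L],$$
where the norm excludes $x_0$. The algorithm first verifies that $\Pr[\|x\|>L]\le\epsilon$, so that $\mathcal E\le\mathrm{err}\le\mathcal E+\epsilon$.

A *cell* is either the root $(u,r)=(0,1)$, or a pair $(u,r)$ with $u\in\mathbb S^{d-1}$ and $\epsilon/k^7\le r\le1/2$. Let $B(u,r)$ be the set of unit vectors of $\mathbb R^{d+1}$ within distance $r$ of $u$. To each cell we associate $\Delta=r/\sqrt k$.

**Theorem 2.3 (Local Tester, see Appendix A).** There is an SQ procedure with running time and inverse tolerance $d^{O(k)}\mathrm{poly}(1/\epsilon)$ that, given a cell, either rejects or returns a subspace $V\subset\mathbb R^d$ with $u\in V$ and $\dim V\le k+1$.

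1. (Completeness) If the marginal is Gaussian, it does not reject.
2. (Soundness) If it does not reject, then for all $v,v'\in B(u,r)$:
   - (a) $|\mathcal E(v)-\mathcal E(v')|\le k^2\|v-v'\|+O(\Delta)$;
   - (b) if $v$ and $v'$ have the same projection onto $V$ and $\mathrm{dist}(v,V)\ge r/8$, then $|\mathcal E(v)-\mathcal E(v')|=O(\Delta)$.

**Refining a cell.** Run the local tester, and reject if it rejects. Pick a unit vector $w_0\in\mathbb R^d$ orthogonal to $V$. By rounding a grid, build an $(r/k^3)$-net of size $k^{O(k)}$ inside the set $B(u,r)\cap(V+\mathbb Rw_0)$. For each net point $u'$, obtain an estimate $\hat{\mathcal E}(u')$ of $\mathcal E(u')$ with error at most $\epsilon$.

Call a net point *far* if its distance from $V$ is at least $r/8$. The *children* of the cell are the cells $(u',r/2)$, where $u'$ ranges over a maximal $(r/8)$-separated subset of the net. There are $2^{O(k)}$ children.

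**Lemma 2.4.** Suppose the local tester does not reject. For an absolute constant $C_1$, the following hold.

1. For every $v\in B(u,r)\cap\mathbb R^d$, either some far point $u'$ has $|\mathcal E(v)-\mathcal E(u')|\le C_1\Delta$, or some child center $u'$ has $\|v-u'\|\le r/2$ and $|\mathcal E(v)-\mathcal E(u')|\le k^2r$.
2. If $D$ is sharp, every far point has $\mathcal E(u')\ge\mathsf{opt}-2\epsilon+2C_1\Delta$.

*Proof.* Let $b$ be the projection of $v$ onto $V$, let $\sigma=\|v-b\|$, and put $v^\circ=b+\sigma w_0$. Since $u\in V$, we have $v^\circ\in B(u,r)$.

If $\sigma\ge r/6$, the net point nearest to $v^\circ$ is far, and (b) followed by (a) gives the first alternative. Otherwise, $v$ is within $r/3+r/k^3+r/8\le r/2$ of a child center, and (a) gives the second.

For part 2, write $u'=b+\sigma w$ with $b\in V$, $w=\pm w_0$ and $\sigma\ge r/8$. By (b) and (2.1),
$$\mathcal E(u')\ge\mathcal E(b+\sigma\mathbf e_0)-O(\Delta)\ge\mathsf{opt}-2\epsilon+\kappa r/16-O(\Delta).$$
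The claim follows because $\kappa r\ge\sqrt{C_2}\,\Delta$. ∎

### 2.3 Overall Algorithm

The next lemma keeps the search small.

**Lemma 2.5 (Few Near-Minimizers, see Appendix B).** Let $D$ be sharp and let $k^4\epsilon\le\rho\le1$. Every $(\rho/4)$-separated subset of $\{u\in\mathbb S^{d-1}:\mathrm{err}(u)\le\mathsf{opt}+6\rho/k^4\}$ has at most $(8k/\rho)^6$ elements.

The algorithm maintains two quantities. The first, $\mathsf{best}$, is the least estimate at any net point so far, attained at $\hat v$. The second, $\mathsf{low}$, is the least value of $\hat{\mathcal E}(u')-C_1\Delta$ over all far points so far, each taken with the $\Delta$ of its own cell. Both start at $+\infty$.

> **Algorithm 1.** Estimate $\Pr[\|x\|>L]$ within $\epsilon/4$, and reject if the estimate exceeds $\epsilon/2$. Choose $m$ with $2k^6\le2^m<4k^6$. Start with a list containing only the root. For $\rho=1,\frac12,\frac14,\dots$:
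>
> 1. Refine every listed cell recursively to depth $m$. Call the resulting centers *leaves*.
> 2. If $\rho/k^4\le\epsilon$, stop. Accept and output $f_{\hat v}$ if $\mathsf{best}\le\mathsf{low}+6\epsilon$, and reject otherwise.
> 3. Discard the leaves with $\hat{\mathcal E}(u')>\mathsf{best}+\rho/k^4$. Choose a maximal $(\rho/4)$-separated subset of the rest, and reject if it has more than $(8k/\rho)^6$ points. These points, with radius $\rho/2$, form the next list.

*Proof of Theorem 2.1.* There are $O(\log(1/\epsilon))$ rounds, and $\rho\ge\epsilon$ throughout, so all radii are admissible. Each round refines $\mathrm{poly}(k/\epsilon)\,2^{O(km)}=k^{O(k)}\mathrm{poly}(1/\epsilon)$ cells. Since $k\le d$, the resource bounds follow. To run on examples, answer each query with a fresh sample and apply Hoeffding's inequality.

*Invariant.* Fix $v\in\mathbb S^{d-1}$. After step 1 of each round, at least one of the following holds.

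- (A) $|\mathcal E(v)-\mathcal E(u')|\le C_1\Delta$ for a far point $u'$ of some cell refined so far.
- (B) $\mathsf{best}\le\mathcal E(v)+\epsilon$.
- (C) Some current leaf $u'$ has $\|v-u'\|\le\rho/4$ and $|\mathcal E(v)-\mathcal E(u')|\le\rho/k^4$.

Indeed, if $v$ lies in a listed cell, as it does initially, then $m$ applications of Lemma 2.4 give (A) or (C). Conditions (A) and (B) persist once they hold. In case (C), if the leaf is discarded then (B) holds. If it is kept, then $v$ lies in a cell of the next list.

*Soundness.* Suppose the algorithm accepts. In case (A), we have $\mathsf{low}\le\mathcal E(v)+\epsilon$. In case (C), we have $\mathsf{best}\le\mathcal E(v)+2\epsilon$. So in every case $\mathsf{best}\le\mathcal E(v)+7\epsilon$, and
$$\mathrm{err}(\hat v)\le\mathsf{best}+2\epsilon\le\mathrm{err}(v)+9\epsilon.$$

*Completeness.* Let $D$ be sharp. The norm test and all local tests pass, and Lemma 2.4 gives $\mathsf{low}\ge\mathsf{opt}-3\epsilon$. Apply the invariant to an optimal $v$. In case (A),
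$$\mathsf{opt}-2\epsilon+2C_1\Delta\le\mathcal E(u')\le\mathsf{opt}+C_1\Delta,$$
so $C_1\Delta\le2\epsilon$ and $\mathsf{best}\le\mathsf{opt}+3\epsilon$. Together with cases (B) and (C), this shows that in every round
$$\mathsf{best}\le\mathsf{opt}+3\max\{\epsilon,\rho/k^4\}.$$
Before the last round, every kept leaf therefore has error at most $\mathsf{opt}+6\rho/k^4$. By Lemma 2.5, step 3 does not reject. In the last round, $\mathsf{best}\le\mathsf{opt}+3\epsilon\le\mathsf{low}+6\epsilon$, so the algorithm accepts. ∎

## 3 Lower Bounds for Every Noisy Halfspace

Fix a noisy halfspace $D$ and any $\kappa\ge\kappa_\epsilon(D)$. Choose $u$ and $\sigma$ with
$$\mathrm{err}^\sigma(u)-\mathsf{opt}(D)+\epsilon\le2\kappa\sigma.\tag{3.1}$$
Let $S=\{x:|u\cdot x|\le\sigma\}$, so that $\sigma/2\le\Pr[S]\le\sigma$. Put $t(x)=-\sqrt{1-\sigma^2}\,(u\cdot x)/\sigma$. Then $f_{v_w}(x)=\mathrm{sign}(w\cdot x-t(x))$, and $|t(x)|\le1$ on $S$.

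Given functions $\psi_w:\mathbb R^d\to[-1,1]$ that vanish outside $S$, let $D_w$ be the distribution with Gaussian marginal and
$$\mathbb E_{D_w}[y\mid x]=\beta(x)f_{v^*}(x)+(1-\beta(x))\psi_w(x).$$
Every classifier $h$ satisfies
$$\mathrm{err}_{D_w}(h)=\mathrm{err}_D(h)-\tfrac12\mathbb E[(1-\beta)\psi_wh].\tag{3.2}$$

**Lemma 3.1 (Planting).** Let $0<\omega\le c\min\{1/\kappa,\sqrt d\}$, and suppose $\mathbb E[\psi_wf_{v_w}]\ge\sigma/(20\omega)$ for every $w$. Then $\epsilon\le\sigma/(500\omega)$, and with probability at least $0.9$ over $w$,
$$\mathsf{opt}(D_w)\le\mathsf{opt}(D)-\sigma/(50\omega).$$

*Proof.* By (3.1), $\epsilon\le2\kappa\sigma$, which gives the first claim.

At each $x\in S$, the prediction $\mathrm{sign}(x_0-t(x))$ takes each sign with probability at least $\Phi(-1)>1/7$. So (1.1), Lemma 2.2 and (3.1) give
$$\mathbb E[\beta\mathbf 1_S]\le14\kappa\sigma+O(\sigma/\sqrt d).$$
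By Markov's inequality, $\mathrm{err}_D(v_w)\le\mathsf{opt}(D)+20\kappa\sigma$ with probability at least $0.9$. For such $w$, (3.2) yields
$$\mathrm{err}_{D_w}(v_w)\le\mathsf{opt}(D)+20\kappa\sigma-\frac{\sigma}{40\omega}+\frac12\mathbb E[\beta\mathbf 1_S]\le\mathsf{opt}(D)-\frac\sigma{50\omega}.\qquad∎$$

**Lemma 3.2.** For $z\sim\mathcal N_1$, $|t|\le1$ and $\omega\ge5$,
$$\mathbb E[\mathrm{sign}(z-t)\sin(\omega(z-t))]\ge\frac1{4\omega}.$$

*Proof.* The expectation equals $\int_0^\infty\sin(\omega\xi)\,(\varphi(t+\xi)+\varphi(t-\xi))\,d\xi$. Integrating by parts twice shows that it is at least
$$\frac{2\varphi(t)}\omega-\frac1{\omega^2}\int_{\mathbb R}|\varphi''|\ge\frac{0.48}\omega-\frac1{\omega^2}.\qquad∎$$

### 3.1 Cryptographic Hardness

In the continuous LWE problem $\mathrm{CLWE}_n$, one receives pairs $(x,\vartheta)$ with $x\sim\mathcal N_n$ and must distinguish two cases.

- *Null case:* $\vartheta$ is uniform modulo $2\pi$ and independent of $x$.
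- *Planted case:* $\vartheta=\omega\,w\cdot x+\zeta\bmod2\pi$, where $w$ is a secret unit vector, $\omega=\sqrt{8\pi n}$, and $\zeta\sim\mathcal N_1$ is independent noise.

This is the problem of [BRST21] with frequency parameter $2\sqrt n$ and noise parameter $1/\sqrt{2\pi}$. Their main theorem shows that a polynomial-time distinguisher yields a polynomial-time quantum algorithm for worst-case GapSVP with a polynomial approximation factor.

**Theorem 3.3 (Cryptographic Hardness).** Let $n\le\min\{d,\kappa^{-2}\}/C$. Suppose that $u,\sigma$ satisfying (3.1) and $\mathsf{opt}(D)$ are given, and that $\mathbb E_D[y\mid x]$ can be evaluated in polynomial time. Then a time-$T$ tester-learner for $\{D\}$ solves $\mathrm{CLWE}_n$ with advantage $1/5$ in time $\mathrm{poly}(T,d,1/\epsilon)$.

*Proof.* Pad each sample to dimension $d-1$ with independent Gaussians. Map all samples to $u^\perp$ by one uniformly random isometry, and add to each an independent Gaussian multiple of $u$. Now $x\sim\mathcal N_d$, and the secret $w$ is a uniform unit vector in $u^\perp$. Label $x$ by a random sign with mean
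$$\beta(x)f_{v^*}(x)+(1-\beta(x))\,\mathbf 1_S(x)\sin(\vartheta-\omega t(x)).$$

In the null case, this produces $D$. In the planted case, it produces $D_w$ with
$$\psi_w(x)=e^{-1/2}\,\mathbf 1_S(x)\sin\big(\omega(w\cdot x-t(x))\big).$$
By Lemma 3.2, $\mathbb E[\psi_wf_{v_w}]\ge e^{-1/2}\sigma/(8\omega)\ge\sigma/(20\omega)$. Lemma 3.1 then gives $\mathsf{opt}(D_w)\le\mathsf{opt}(D)-10\epsilon$ with probability at least $0.9$.

Run the tester-learner. If it accepts, use fresh examples to estimate the error of its output within $\epsilon$, with confidence $0.99$. Answer "null" exactly when it accepts and the estimate is at least $\mathsf{opt}(D)-\epsilon$.

In the null case, completeness and (1.1) show that we answer "null" with probability at least $2/3-0.01$. In the planted case, soundness bounds this probability by $1/3+0.11$. ∎

For the logistic model and the Tsybakov example of Appendix C, all the required data are explicit and $\kappa=\epsilon^{\Omega(1)}$. Take $d=O(n)$ and $\epsilon=1/\mathrm{poly}(n)$. It follows that neither model has a $\mathrm{poly}(d,1/\epsilon)$-time tester-learner, unless polynomial-factor GapSVP can be solved in quantum polynomial time.

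### 3.2 SQ Lower Bounds

**Theorem 3.4 (SQ Lower Bound).** Let $D$ be any noisy halfspace, and let $k$ be an integer with $C\le k\le\min\{d,\kappa_\epsilon(D)^{-2}\}/C$. If an SQ tester-learner for $\{D\}$ makes $q$ queries of tolerance $\tau$, then
$$\frac q{\tau^2}\ge\frac1{10}\Big(\frac{d-1}k\Big)^{k/2}.$$
This holds for arbitrary output classifiers, even if soundness is required only for distributions with Gaussian marginal.

*Proof.* Take $\kappa=\kappa_\epsilon(D)$, $\omega=10\sqrt k$ and $\Lambda=(k/(d-1))^{k/2}$.

*Removing the low-degree part of the wave.* The $j$-th normalized Hermite coefficient of $e^{i\omega z}$ has squared modulus $e^{-\omega^2}\omega^{2j}/j!$. The sum of these over $j<k$ is at most $2^ke^{-\omega^2/2}$.

For a real polynomial $p$ of degree below $k$, Gaussian hypercontractivity gives $\|p\|_4\le3^{k/2}\|p\|_2$. With Hölder's inequality, this gives $\|p\|_2\le3^k\|p\|_1$. Hence
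$$|\mathbb E[p(z)e^{i\omega z}]|\le3^k2^{k/2}e^{-25k}\|p\|_1\le e^{-23k}\|p\|_1.$$
By the Hahn–Banach theorem, there are functions $a_1,a_2$ bounded by $e^{-23k}$ such that $\sin\omega z-a_1(z)$ and $\cos\omega z-a_2(z)$ are orthogonal to all such $p$. Writing $z=w\cdot x$ and $t=t(x)$, define
$$\psi_w=\tfrac12\mathbf 1_S\big[(\sin\omega z-a_1(z))\cos\omega t-(\cos\omega z-a_2(z))\sin\omega t\big].$$
On $S$, this function is within $e^{-23k}$ of $\frac12\sin(\omega(z-t))$. So $|\psi_w|\le1$, and Lemma 3.2 gives $\mathbb E[\psi_wf_{v_w}]\ge\sigma/(20\omega)$. Thus Lemma 3.1 applies.

*A fixed function rarely detects the wave.* Conditioned on $u\cdot x$, the Hermite expansion of $\psi_w$ in $w\cdot x$ starts at degree $k$. Hence $K(w,w')=\mathbb E[\psi_w\psi_{w'}]$ satisfies $|K(w,w')|\le\sigma|w\cdot w'|^k$. For independent $w,w'$,
$$\mathbb EK^2\le\sigma^2\frac{(2k-1)!!}{(d-1)^k}\le\sigma^2\Lambda^2.$$
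Let $F:\mathbb R^d\to[-1,1]$, and put $m(w)=\mathbb E[F\psi_w]$. Two applications of Cauchy–Schwarz give
$$\mathbb Em^2=\big\langle F\mathbf 1_S,\ \mathbb E_w[m(w)\psi_w]\big\rangle\le\sqrt\sigma\,(\mathbb Em^2)^{1/2}(\mathbb EK^2)^{1/4},$$
and therefore
$$\mathbb E_w\big(\mathbb E[F\psi_w]\big)^2\le\sigma^2\Lambda.\tag{3.3}$$

*Conclusion.* Suppose $q\Lambda/\tau^2<0.1$. Run the algorithm with exact answers for $D$, and draw $w$ independently. With probability at least $2/3$, the algorithm accepts and outputs some $h$.

Each query has the form $\chi_0(x)+y\chi_1(x)$ with $|\chi_1|\le1$. Its expectations under $D_w$ and $D$ differ by $\mathbb E[(1-\beta)\chi_1\psi_w]$. By (3.3) and Markov's inequality, all the answers are also valid for $D_w$, except with probability $0.1$.

By (1.1), (3.2) and (3.3), except with probability $0.01$,
$$\mathrm{err}_{D_w}(h)\ge\mathsf{opt}(D)-5\sigma\sqrt\Lambda\ge\mathsf{opt}(D)-\frac{\sigma}{100\omega}.$$
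By Lemma 3.1, the right side exceeds $\mathsf{opt}(D_w)+\epsilon$, except with probability $0.1$.

Consider the oracle for $D_w$ that returns the expectation under $D$ whenever that answer is valid, and the true expectation otherwise. For some $w$, the algorithm violates soundness against this oracle with probability at least $2/3-0.21>1/3$. This is a contradiction. ∎

**Corollary 3.5 (Massart Is the Only Testable Tail Condition).** Let $F:[0,1)\to[0,1]$ be nondecreasing. Let $\mathcal O_F$ consist of the noisy halfspaces with $\Pr[\beta\le t]\le F(t)$ for all $t<1$. Then $\mathcal O_F$ has an SQ tester-learner with $q/\tau^2\le\mathrm{poly}(d,1/\epsilon)$ in all large dimensions if and only if $F(t)=0$ for some $t>0$.

*Proof.* If $F(t)=0$, the noise is Massart, so the sharpness is $\Omega(t)$ by Appendix C and Theorem 2.1 applies.

Otherwise, fix any small $t>0$. Let $\beta=t$ on $\{|v^*\cdot x|\le F(t)\}$ and $\beta=1$ elsewhere. This distribution lies in $\mathcal O_F$. For $u=v^*$ and $\sigma=\sin\theta$, (1.1) gives
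$$\mathrm{err}(v_w)-\mathsf{opt}\le t\theta/\pi+\Pr_{z\sim\mathcal N_1}\big[|z|\tan\theta\ge F(t)\big].$$
This is at most $t\sigma$ for some $\sigma>0$ depending only on $t$ and $F(t)$. At the fixed accuracy $\epsilon=t\sigma$, the sharpness is thus at most $2t$ in every dimension. Theorem 3.4 gives $q/\tau^2\ge d^{\Omega(1/t^2)}$ for large $d$. Since $t$ is arbitrary, no polynomial bound holds. ∎

## Appendix A. Local Tester

We prove Theorem 2.3. Write $\mathbb E_P[\,\cdot\,]=\mathbb E_D[\,\cdot\,\mathbf 1\{\|x\|\le L\}]$, $s=u\cdot x$ and $x_\perp=x-su$.

**Strips.** For integers $|i|\le\lceil\Delta^{-1}\sqrt{2\ln(1/\Delta)}\rceil$, let $\mathbf 1_i$ be the indicator of the strip $s/\Delta\in[i-\frac12,i+\frac12)$. Its Gaussian mass $\pi_i$ satisfies $\Omega(\Delta^2)\le\pi_i\le0.4\Delta$, and the strips have total mass at least $1-\Delta$. For the root cell, where $s\equiv0$, we instead use the single strip $i=0$, with $\pi_0=1$.

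Call a strip *inner* if $|i|\le k$, and set $\mu_i=(1+i^2/k)^{-1}$. For every cell, including the root,
$$\sum_{\text{inner}}\pi_i\le k\Delta,\qquad\sum_{\text{inner}}\pi_i\mu_i=O(r).\tag{A.1}$$

**The test.** Let $\xi=\Delta/(10(d+1)^k)$. Let $H_\gamma$ range over the orthonormal Hermite polynomials in $x_\perp$ of degree at most $k$.

1. Estimate each $\pi_i^{-1}\mathbb E_P[\mathbf 1_iH_\gamma]$ within $\xi$. Reject if an estimate differs from $\mathbb E_{\mathcal N}H_\gamma$ by more than $2\xi$.
2. Estimate each $\pi_i^{-1}\mathbb E_P[y\mathbf 1_iH_\gamma]$ within $\xi$. Let $g_i$ be the polynomial with these Hermite coefficients. Reject if some $\|g_i\|_2>2$.
3. Form the symmetric tensors $T_{ij}=\mathbb E_{\mathcal N}[\nabla^jg_i]/\sqrt{j!}$ and the quadratic form
$$Q(w)=\sum_{\text{inner }i}\pi_i\mu_i\sum_{j=1}^k\|T_{ij}[w]\|^2,$$
where $T[w]$ contracts one index with $w$ and tensor norms are Frobenius norms. Return the span $V$ of $u$ and the top $k$ eigenvectors of $Q$.

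For $\|x\|\le L$ we have $|H_\gamma|\le(1+L)^k$. This is at most $d^{O(k)}/\epsilon$, because $k\le d$ and $(1+\ln(1/\epsilon))^k\le e\,k!/\epsilon$. The resource bounds follow.

### A.1 Completeness

Suppose the marginal is Gaussian. Removing the restriction $\|x\|\le L$ changes each estimated quantity by at most $\pi_i^{-1/2}\Pr[\|x\|>L]^{1/2}\le\xi$.

Without the restriction, the quantities in step 1 equal $\mathbb E_{\mathcal N}H_\gamma$. Those in step 2 are Hermite coefficients of $\mathbb E[y\mid\mathbf 1_i=1,x_\perp]$, a function bounded by $1$. So $\|g_i\|_2\le1+2\xi(d+1)^{k/2}\le2$, and neither step rejects.

### A.2 Soundness

Suppose the test passes. For every polynomial $p$ of degree at most $k$ in $(x_\perp,x_0)$, integrating out $x_0$ and expanding in the Hermite basis gives
$$\big|\mathbb E_P[\mathbf 1_ip]-\pi_i\mathbb E_{\mathcal N}p\big|\le\pi_i\Delta\|p\|_2,\qquad\big|\mathbb E_P[y\mathbf 1_ip]-\pi_i\mathbb E_{\mathcal N}[g_ip]\big|\le\pi_i\Delta\|p\|_2.\tag{A.2}$$
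In particular, the complement of the strips has $P$-mass $O(\Delta)$.

**Smoothing the sign function.** Let $J$ be the probability density proportional to $(\sin(t/40)/t)^4$. Define the convolutions $\Psi=J*\mathrm{sign}$ and $M=J*(1+t^2)^{-1}$.

Both are bounded by $1$ and have Fourier spectrum in $[-1/10,1/10]$. By Bernstein's inequality, their $j$-th derivatives are bounded by $10^{-j}$. Since $J(t)=O((1+|t|)^{-4})$, we also have
$$|\Psi(t)-\mathrm{sign}(t)|=O((1+|t|)^{-3}),\qquad M(t)=\Theta((1+t^2)^{-1}).$$

For $v\in B(u,r)$, write $v=\lambda u+a$ with $a\perp u$. Then $\|a\|\le r$ and $\lambda\in[7/8,1]$, where at the root we take $\lambda=1$ and $a=v$. Define
$$t_i=\lambda i+\frac{a\cdot x}\Delta,\qquad G(v)=\sum_{\text{inner}}\pi_i\,\mathbb E_{\mathcal N}[g_i\Psi(t_i)].$$

**Claim A.1.** There is a number $c_0$ such that $\mathcal E(v)=c_0-G(v)/2\pm O(\Delta)$ for all $v\in B(u,r)$.

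*Proof.* We have $2\mathcal E(v)=\mathbb E_P[1]-\mathbb E_P[yf_v]$. We estimate the last term strip by strip.

On a strip with $|i|>k$, the event $f_v(x)\ne\mathrm{sign}(i)$ forces $|a\cdot x|\ge|i|\Delta/4$. By (A.2) applied to $(a\cdot x)^2$, this event has $P$-mass $O(\pi_ik/i^2)$. These masses sum to $O(\Delta)$. So, up to $O(\Delta)$, everything outside the inner strips contributes a term independent of $v$.

On an inner strip, $|t_i-v\cdot x/\Delta|\le1/2$, and hence $|f_v-\Psi(t_i)|=O(M(t_i))$. Expand $\Psi$ and $M$ around $\lambda i$ to degree $k-1$. Both remainders are bounded in absolute value by the nonnegative polynomial $R=(a\cdot x/(10\Delta))^k/k!$. Since $\|a\|/\Delta\le\sqrt k$,
$$\|R\|_2\le\frac{(\sqrt k/10)^k\sqrt{(2k-1)!!}}{k!}\le(e/10)^k\le3^{-k}.$$
Both Taylor polynomials therefore have norm at most $2$. Applying (A.2) to them and to $R$ gives
$$\mathbb E_P[y\mathbf 1_i\Psi(t_i)]=\pi_i\,\mathbb E_{\mathcal N}[g_i\Psi(t_i)]\pm O\big(\pi_i(\Delta+3^{-k})\big),$$
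$$\mathbb E_P[\mathbf 1_iM(t_i)]\le\pi_i\,\mathbb E_{\mathcal N}M(t_i)+O\big(\pi_i(\Delta+3^{-k})\big).$$
By (A.1), the error terms sum to $O(\Delta+k\Delta3^{-k})=O(\Delta)$. Finally,
$$\sum_{\text{inner}}\pi_i\,\mathbb E_{\mathcal N}M(t_i)=O\Big(\mathbb E_{\mathcal N}\frac1{1+(v\cdot x/\Delta)^2}\Big)=O(\Delta).\qquad∎$$

**Proof of (a).** Replacing $v$ by $v'$ changes each inner $t_i$ by at most $(k+1/\Delta)\|v-v'\|$ in $L_2$. Using $\|g_i\|_2\le2$, $|\Psi'|\le1/10$ and (A.1), we get $|G(v)-G(v')|\le k^2\|v-v'\|$. Now apply Claim A.1. ∎

Part (b) uses a tensor inequality whose constant does not depend on the order. This is why $O(k)$ dimensions suffice.

**Claim A.2.** Let $T$ be a symmetric tensor of order $j\ge1$. Let $w$ be a unit vector, let $b\perp w$, and let $\nu>0$ satisfy $\|b\|^2+\nu^2=1$. Then
$$\big|\langle T,(b+\nu w)^{\otimes j}-b^{\otimes j}\rangle\big|\le\frac{\sqrt2}\nu\,\|T[w]\|.$$

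*Proof.* The inner product equals $\langle T[w],U\rangle$, where
$$U=\sum_{l=1}^j\binom jl\nu^l\,\mathrm{Sym}\big(w^{\otimes(l-1)}\otimes b^{\otimes(j-l)}\big).$$
The symmetrized tensors are mutually orthogonal, with squared norms $\|b\|^{2(j-l)}/\binom{j-1}{l-1}$. So, with $X\sim\mathrm{Bin}(j,\nu^2)$,
$$\|U\|^2=\sum_{l\ge1}\frac jl\Pr[X=l]\le2j\,\mathbb E\frac1{X+1}\le\frac{2j}{(j+1)\nu^2}.\qquad∎$$

**Proof of (b).** By Parseval's identity, $\sum_j\|T_{ij}\|^2=\|g_i\|_2^2\le4$. So (A.1) gives $\mathrm{tr}\,Q=O(r)$. Extend the tensors by zero in the direction $\mathbf e_0$. Then $Q(w)=O(r/k)$ for every unit $w\in\mathbb R^{d+1}$ orthogonal to $V$.

Write $a/\|a\|=b+\nu w$, with $b\in V$ and $w$ a unit vector orthogonal to $V$. The hypothesis gives $\nu\ge1/8$. Let $F_i(z)=\Psi(\lambda i+\|a\|z/\Delta)$, with normalized Hermite coefficients $\hat F_{ij}$. Then
$$G(v)=\sum_{\text{inner}}\pi_i\sum_{j=0}^k\hat F_{ij}\,\langle T_{ij},(b+\nu w)^{\otimes j}\rangle.$$
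Let $G_0$ be the same expression with $b$ in place of $b+\nu w$. It depends on $v$ only through the projection of $v$ onto $V$.

We claim that $\mathrm{Var}\,F_i=O(\mu_i^2)$. This is immediate for $|i|\le\sqrt k$. For larger $|i|$, we have $F_i(z)=\mathrm{sign}(i)\pm O(|i|^{-3})$ unless $\sqrt k|z|>|i|/4$, and that event has probability $O(k^2/i^4)$.

Claim A.2, two applications of Cauchy–Schwarz, and (A.1) now give
$$|G(v)-G_0|\le O(1)\sum_{\text{inner}}\pi_i\mu_i\Big(\sum_{j\ge1}\|T_{ij}[w]\|^2\Big)^{1/2}\le O\big(\sqrt{r\,Q(w)}\big)=O(\Delta).$$
The same bound holds for $v'$, with the same $G_0$. Claim A.1 completes the proof. ∎

## Appendix B. Counting Near-Minimizers

We prove Lemma 2.5. Let $\mathcal A=\{u\in\mathbb S^{d-1}:\mathrm{err}(u)\le\mathsf{opt}+6\rho/k^4\}$.

**Claim B.1.** For $\rho/4\le t\le2$, every $t$-separated set $X\subset\mathcal A$ of diameter at most $2kt$ has at most $k^6$ points.

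*Proof.* Let $N=|X|$ and $\sigma=t/k^2$. For $u\in X$, define
$$\phi_u(x)=f_u(x)-\mathbb E_{x_0}\mathrm{sign}(u\cdot x+\sigma x_0)=\phi(u\cdot x/\sigma),\qquad\phi(z)=2\,\mathrm{sign}(z)\,\Phi(-|z|).$$

*Each $\phi_u$ correlates with the label.* Apply (2.1) to the unit vector $(u+\sigma\mathbf e_0)/\sqrt{1+\sigma^2}$. Since $\epsilon\le\rho/k^4\le4\sigma/k^2$, we get
$$\mathbb E[y\phi_u]\ge\kappa\sigma/2-14\rho/k^4\ge\sigma/\sqrt k.$$

*The functions are almost orthogonal.* Clearly $\mathbb E\phi_u^2=O(\sigma)$. Take distinct $u,u'\in X$, and let $\gamma=u\cdot u'$. If $\gamma\le0$, then $\mathbb E[\phi_u\phi_{u'}]\le0$, because an odd function has only odd Hermite terms.

If $\gamma>0$, then $1-\gamma^2\ge t^2/2$. For $\xi,\xi'\ge0$, the joint density $p$ of $(u\cdot x,u'\cdot x)$ satisfies
$$0\le p(\xi,\xi')-p(\xi,-\xi')\le\frac{\xi\xi'}{\pi(1-\gamma^2)^{3/2}}.$$
Since $\phi$ is odd,
$$\mathbb E[\phi_u\phi_{u'}]=2\int_0^\infty\!\!\int_0^\infty\phi(\xi/\sigma)\,\phi(\xi'/\sigma)\big(p(\xi,\xi')-p(\xi,-\xi')\big)\,d\xi\,d\xi'=O(\sigma^4/t^3).$$

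*They concentrate on a common band.* Fix $u_1\in X$, and let $Y=\{|u_1\cdot x|\le k^2t\}$, which has mass at most $k^2t$. Splitting $u_1$ into components along and orthogonal to $u$ gives
$$\mathbb E[|\phi_u|\mathbf 1_{Y^c}]\le\frac{\mathbb E[|\phi_u|\,|u_1\cdot x|]}{k^2t}=\frac{O(\sigma^2+kt\sigma)}{k^2t}=O(\sigma/k).$$

We combine the three estimates, using Cauchy–Schwarz on $Y$:
$$\frac{N\sigma}{\sqrt k}\le\mathbb E\Big|\sum_{u\in X}\phi_u\Big|\le k\sqrt t\cdot O\Big(\sqrt{N\sigma}+\frac{N\sigma^2}{t^{3/2}}\Big)+O\Big(\frac{N\sigma}k\Big)=O\big(k\sqrt{tN\sigma}\big)+O\Big(\frac{N\sigma}k\Big).$$
For large $k$, the last term can be absorbed into the left side. Thus $N=O(k^3t/\sigma)=O(k^5)\le k^6$. ∎

*Proof of Lemma 2.5.* Let $X_0$ be the given set and $t_j=k^j\rho/4$. Let $X_{j+1}$ be a maximal $t_{j+1}$-separated subset of $X_j$. Every point of $X_j$ is within $kt_j$ of a point of $X_{j+1}$, so Claim B.1 gives $|X_j|\le k^6|X_{j+1}|$ while $t_j\le2$. At the first $j$ with $t_j>2$, we have $|X_j|\le1$ and $k^j\le8k/\rho$. Hence $|X_0|\le(8k/\rho)^6$. ∎

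## Appendix C. Sharpness of Standard Noise Models

Write $\sigma=\sin\theta$ with $\theta\in(0,\pi/2]$, and let $z\sim\mathcal N_1$. The set $W=\{f_{v_w}\ne f_{v_{-w}}\}$ has Gaussian mass $2\theta/\pi\ge2\sigma/\pi$. At each of its points, one of the two halfspaces disagrees with $f_{v^*}$. So (1.1) gives
$$\mathrm{err}^\sigma(u)-\mathsf{opt}\ge\tfrac12\,\mathbb E_w\mathbb E[\beta\mathbf 1_W].\tag{C.1}$$

**Massart noise.** If $\beta\ge\beta_0$, then (C.1) gives $\kappa_\epsilon\ge\beta_0/\pi+\epsilon$. If $\beta\equiv\beta_0$, then taking $\sigma=1$ gives $\kappa_\epsilon\le\beta_0/2+\epsilon$.

**Tsybakov noise.** Here constants may depend on $A$ and $\alpha$. Choose $t$ with $At^{\alpha/(1-\alpha)}=\Pr[W]/2$. Then $\mathbb E[\beta\mathbf 1_W]\ge t\Pr[W]/2=\Omega(\sigma^{1/\alpha})$, so
$$\kappa_\epsilon\ge\inf_\sigma\frac{\Omega(\sigma^{1/\alpha})+\epsilon}\sigma=\Omega(\epsilon^{1-\alpha}).$$

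For a matching example, let $s=v^*\cdot x$ and $\beta=\min\{1,|s|^{(1-\alpha)/\alpha}\}$. This satisfies the Tsybakov condition with $A=1$. For $u=v^*$ and $\sigma\le1/2$, with $z=w\cdot x$ independent of $s$,
$$\mathrm{err}(v_w)-\mathsf{opt}\le\mathbb E\big[|s|^{(1-\alpha)/\alpha}\,\mathbf 1\{|s|\le|z|\tan\theta\}\big]=O(\sigma^{1/\alpha}).$$
Taking $\sigma=\epsilon^\alpha/2$ gives (3.1) with $\kappa=O(\epsilon^{1-\alpha})$, and in particular $\kappa_\epsilon=O(\epsilon^{1-\alpha})$.

**Logistic noise.** Here $\beta=\tanh(|s|/2)$, so $\Pr[\beta\le t]=O(t)$ and $\beta\le|s|$. Both Tsybakov calculations apply with $\alpha=1/2$, and give $\kappa_\epsilon=\Theta(\sqrt\epsilon)$.

**Noise independent of the margin.** Suppose $\beta$ depends only on $x-sv^*$, and $\mathbb E\beta\ge p$. One of $v_w$ and $v_{-w}$ makes an angle $\theta'\ge\theta$ with $v^*$. Write it as $v^*\cos\theta'+w'\sin\theta'$ with $w'$ a unit vector orthogonal to $v^*$, and let $z=w'\cdot x$.

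This halfspace disagrees with $f_{v^*}$ whenever $sz<0$ and $|s|<\sigma|z|$. Since $s$ is independent of $(\beta,z)$, its excess error is at least $\mathbb E[\beta\cdot(\Phi(\sigma|z|)-\frac12)]$. We also have $\mathbb E[\beta\,\mathbf 1\{|z|>p/2\}]\ge p/2$. So the excess error is $\Omega(p^2\sigma)$, and $\kappa_\epsilon=\Omega(p^2)$ for every $\epsilon$.
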